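# An Area Law for Fixed-Variance Gaussian PDE Solvers: Exact Convergence Exponents in the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ritz method for $-\Delta u+u=f$ in $\mathbb R^d$ over sums of $P$ Gaussians of one fixed variance, with free centers and unrestricted weights. We determine the algebraic convergence exponent of its best error for every $f\in H^{-1}(\mathbb R^d)$ and every $d\ge1$. Up to a factor $P^{o(1)}$ in the width and a remainder of arbitrarily high algebraic order, the method is equivalent to truncating the solution to the best phase-space region of *area* $P$. Area is a two-dimensional multiscale content, although phase space has dimension $2d$.

For square-integrable loads with one moment, the known logarithmic bound improves to $P^{-1/\max\{d,2\}+\varepsilon}$, and this exponent is optimal. We also study independent random centers with polynomially bounded densities and variances. For $d\ge2$ and every compactly supported load whose solution has finite Sobolev regularity, such centers achieve at most half the optimal exponent. The results concern global minimization of the energy, not training algorithms.

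## 1. Introduction

### 1.1. Problem formulation and main results

Let $u\in H^1(\mathbb R^d)$ solve
$$
-\Delta u+u=f,\qquad f\in H^{-1}(\mathbb R^d).
$$
With $G(x)=(4\pi)^{-d/2}e^{-|x|^2/4}$, set
$$
\mathcal M_P=\Big\{\sum_{j=1}^Pw_jG(\cdot-x_j):w_j\in\mathbb R,\ x_j\in\mathbb R^d\Big\},
\qquad
\delta_P(u)=\inf_{v\in\mathcal M_P}\|u-v\|_{H^1}.
$$
The Ritz energy of $v$ exceeds that of $u$ by $\frac12\|u-v\|_{H^1}^2$. Hence any $v_P\in\mathcal M_P$ within $\varepsilon_P$ of the infimum of the energy on $\mathcal M_P$ satisfies
$$
\delta_P(u)^2\le\|u-v_P\|_{H^1}^2\le\delta_P(u)^2+2\varepsilon_P.
$$
The convergence exponent of the method is therefore
$$
\beta(u)=\sup\{b\ge0:\delta_P(u)=O(P^{-b})\}\in[0,\infty].
$$

Zuazua [1] used this model to exhibit the coercivity gap: centers collide and weights diverge while the states converge. He proved $\delta_P(u)\lesssim(\log P)^{-1/2}$ for loads in $L^2_1=L^2((1+|x|^2)dx)$. He asked whether this loss is intrinsic, and called for a comparison of adaptive centers with random features.

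The coercivity gap is also what makes these questions difficult. Arbitrarily large weights can amplify arbitrarily small features of the set of centers. A lower bound must account for every such cancellation, and an optimal construction must exploit the best ones.

We show that their effect is governed by one geometric quantity. Distribute the energy of $u$ over position and frequency. Charge a region $\ell^2$ for each dyadic cube of side $\ell\ge1$ that it meets, omitting cubes of side larger than one that touch zero frequency. Call the total its area. Our results are as follows.

1. **Area law.** For every $u\in H^1$, the exponent $\beta(u)$ equals the exponent of best approximation by phase-space regions of area $P$ (Theorem 2.1). No separation, weight bound or decay is assumed.

2. **Loads with one moment.** For $f\in L^2_1$,
$$
\delta_P(u)\le C_{d,\varepsilon}P^{-1/\max\{d,2\}+\varepsilon}\|f\|_{L^2_1},
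$$
and the exponent cannot be increased (Theorem 5.1). For $d\ge2$, it is the finite element exponent for $H^2$ solutions on a bounded domain.

3. **Individual loads.** Put $s(u)=\sup\{s\ge0:u\in H^{1+s}\}$. For compactly supported $f$,
$$
s(u)/\max\{d,2\}\le\beta(u)\le s(u)/2
$$
(Theorem 5.2). When $d\ge3$, the exponent depends on the geometry of the singularities as well as on their strength.

4. **Random centers.** Independent centers with polynomially bounded densities and variances almost surely give an exponent of at most $s(u)/(2d)$ (Theorem 6.1). Their laws may depend on $u$, and their weights are unrestricted.

In dimension three, these results give the following exponents.

| Load | Free centers | Random centers as in item 4 |
|---|---|---|
| Worst load in $L^2_1$ | $1/3$ | at most $1/6$ |
| Indicator of a ball | $1/2$ | at most $1/4$ |
| Indicator of a cube | $3/4$ | at most $1/4$ |

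### 1.2. Literature review

The closest work is [1]. Besides the logarithmic bound, it obtains the rate $P^{-1/(2d)}$ for $H^2$ functions with Gaussian decay by reproducing Hermite expansions. Fernández [2] and Fernández and Zuazua [3] study the closure of $\mathcal M_P$, attainment in that closure, and the number of centers needed for a given collision limit. Those questions concern fixed width. Here the width tends to infinity.

Mhaskar [4] proved direct and converse theorems for Gaussian networks on $\mathbb R^d$, with complexity measured by the minimal separation of the centers. We count neurons and allow collisions. Hangelbroek and Ron [5] obtain nonlinear approximation rates using variable variances. Siegel and Xu [6] give sharp worst-case rates for shallow ridge networks on bounded domains with controlled coefficients. Our description of individual rates is in the spirit of tree approximation [7], with a different cost.

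Several ideas in the proofs are classical. The Bargmann transform [8] turns Gaussian approximation into a problem about zeros of entire functions. Our construction propagates smallness along a glued holomorphic curve, in the spirit of Poletsky's discs [9].

The inverse theorem uses Hörmander's estimate [10] with singular weights, following Bombieri [11]. The relation between vanishing conditions, Bergman densities and plurisubharmonic functions is studied in [12]. The area inequality for projections of analytic sets [13] suggests the quadratic cost, and our barrier is a form of Carleman's estimate for thin domains [14]. For random centers we combine a Remez inequality [15] with the row-by-row conditioning used for random matrices [16].

### 1.3. Structure of the paper

Section 2 states the area law. Sections 3 and 4 prove its two directions. Section 5 computes exponents for elliptic loads, and Section 6 treats random centers. Sections 7 and 8 discuss scope and conclusions. Three elementary estimates are proved in the appendix.

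Throughout, $c$ and $C$ denote positive constants. They may depend on $d$ and on the fixed parameters in a statement, but not on the width or the centers.

## 2. The elliptic model in phase space

### 2.1. The distribution of the energy

Write points of $\mathbb C^d$ as $z=y+i\xi$. Let $z\cdot w=\sum z_jw_j$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $dz$ be Lebesgue measure. Define
$$
\varphi_z(x)=(2\pi)^{-d/4}e^{-|x|^2/4+z\cdot x-z\cdot z/2},
\qquad
\mathcal Bv(z)=\int v\varphi_z\,dx,
\qquad
Tv=e^{-|z|^2/2}\mathcal Bv.
$$
Up to a phase, $e^{-|z|^2/2}\varphi_z$ is the normalized wave packet $e^{i\xi\cdot x}\varphi_0(x-2y)$. For real $y$, the function $\varphi_y$ is a multiple of $G(\cdot-2y)$. Thus neurons correspond to points of $\mathbb R^d\subset\mathbb C^d$.

For every real $m$, Appendix A.1 gives
$$
\int\langle\xi\rangle^{2m}|Tv|^2dz\asymp\|v\|_{H^m}^2. \tag{2.1}
$$
The energy measure of $u$ is
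$$
\mu_u(S)=\pi^{-d}\int_S\langle\xi\rangle^2|Tu|^2dz.
$$
Its total mass is comparable to $\|u\|_{H^1}^2$. By (2.1) and dyadic summation,
$$
s(u)=\sup\{s\ge0:\mu_u(|\xi|>\Lambda)=O(\Lambda^{-2s})\}. \tag{2.2}
$$

### 2.2. The area law

Consider the half-open dyadic cubes $Q\subset\mathbb C^d=\mathbb R^{2d}$ with side $\ell(Q)\in\{1,2,4,\dots\}$. Call $Q$ *admissible* if $\ell(Q)=1$ or $\operatorname{dist}(Q,\mathbb R^d)>0$. In the second case this distance is at least $\ell(Q)$. For a Borel set $S$, put
$$
\operatorname{area}(S)=\sum_{\substack{Q\text{ admissible}\\Q\cap S\ne\emptyset}}\ell(Q)^2,
\qquad
\sigma_n(u)=\inf_{\operatorname{area}(S)\le n}\mu_u(\mathbb C^d\setminus S)^{1/2}.
$$

Area is monotone and subadditive. The maximal admissible cubes partition $\mathbb C^d$. Each such cube $R$ lies within distance $C\ell(R)$ of a real point, because its parent touches $\mathbb R^d$. Consequently,
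$$
\operatorname{vol}(S)\le\operatorname{area}(S),
\qquad
\sup_{z\in S}|\operatorname{Im}z|^2\le C\operatorname{area}(S). \tag{2.3}
$$

**Theorem 2.1 (Area law).** *Let $d\ge1$ and $A>0$. There is $C=C(d,A)$ such that the following hold for every real $u\in H^1(\mathbb R^d)$ and all integers $n,P\ge3$.*

*(a) If $P\ge n\exp(C\sqrt{\log n\,\log\log n})$, then*
$$
\delta_P(u)\le C\sigma_n(u)+Cn^{-A}\|u\|_{H^1}.
$$

*(b) If $n\ge CP(\log P)^{d+2}$, then*
$$
\sigma_n(u)\le C\delta_P(u)+CP^{-A}\|u\|_{H^1}.
$$

*In particular,*
$$
\beta(u)=\sup\{b\ge0:\sigma_n(u)=O(n^{-b})\}.
$$

The last assertion follows from (a), (b) and monotonicity, since $A$ is arbitrary.

### 2.3. Dictionary with entire functions

For $\alpha>0$, let $\mathcal F_\alpha$ be the Fock space of entire functions with
$$
\|F\|_\alpha^2=(\alpha/\pi)^d\int|F|^2e^{-\alpha|z|^2}dz<\infty.
$$
Its reproducing kernel is $e^{\alpha z\cdot\bar w}$. The map $\mathcal B$ is unitary from complex $L^2$ onto $\mathcal F_1$ [8]. For real $y$, it sends $\varphi_y$ to the kernel $e^{z\cdot y}$.

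For $a\in\mathbb C^d$, the translation
$$
F\longmapsto F(z+a)e^{-\alpha z\cdot\bar a-\alpha|a|^2/2} \tag{2.4}
$$
is unitary on $\mathcal F_\alpha$. It translates both the zeros of $F$ and the function $|F|e^{-\alpha|z|^2/2}$.

Write $F^\sharp=|F|e^{-|z|^2/2}$, and call an entire function *tame* if
$$
F^\sharp(z)\le1+|\operatorname{Im}z|\qquad(z\in\mathbb C^d).
$$
If $\|\phi\|_{H^{-1}}\le1$, then $c\mathcal B\phi$ is tame. Moreover, $\phi$ annihilates $G(\cdot-2y)$ exactly when $\mathcal B\phi(y)=0$.

## 3. Collisions along a rational curve

By duality, the direct estimate requires few real zeros that force every tame function to be small on a prescribed set. We put these zeros on a rational curve that follows a tree in $\mathbb C^d$.

### 3.1. Propagation along a tree

Consider a finite rooted tree whose vertices $p$ have positions $z_p\in\mathbb C^d$. Let $\eta_p$ be the vector from the parent of $p$ to $p$, with $\eta_o=0$ at the root $o$. Set
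$$
w_p=1+|\eta_p|^2,\qquad W=\sum_pw_p.
$$

**Lemma 3.1 (Quadratic cost of a tree).** *Suppose that $z_o$ is real and that the tree has depth at most $J$. For $0<\varepsilon\le1/2$, there is $X\subset\mathbb R^d$ with*
$$
\#X\le W\big(C_d\log(W/\varepsilon)\big)^{3J+2}
$$
*such that every tame $F$ vanishing on $X$ satisfies $F^\sharp(z_p)\le\varepsilon$ at every vertex.*

*Proof.* A real translation (2.4) preserves tameness, so assume $z_o=0$. Let $W_p$ be the sum of the weights of $p$ and its descendants. Put
$$
\theta=c\varepsilon W^{-3},\qquad\lambda=\log(8/\theta),
$$
with $c=c(d)$ sufficiently small.

**Step 1: coordinates.** Number the children $q$ of each vertex $p$ by $0,1,2,\dots$. For the child numbered $k$, set
$$
s_q=1+4k\theta,\qquad L_q=4\lambda^2W_p/W_q,\qquad r_q=6e^{-L_q}\le\theta^2.
$$
Define Möbius functions with real coefficients by
$$
\tau_o(t)=t,\qquad\tau_q=\frac{\theta r_q}{\tau_p-s_q}.
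$$
Let $U_o$ be the Riemann sphere, and let
$$
U_q=\{|\tau_p-s_q|\le\theta\}=\{|\tau_q|\ge r_q\}.
$$
Sibling discs are disjoint. There are at most $W$ vertices, so
$$
U_q\subset\{|\tau_p-1|\le4W\theta\}\subset U_p.
$$

Define
$$
D_p=\{t\in U_p:|\tau_p|\le4,\ \ |\tau_q|\le\theta\text{ for every child }q\text{ of }p\}.
$$
In the coordinate $\tau_p$, this is the closed disc of radius four with the holes $|\tau_p-s_q|<r_q$ removed. For $p\ne o$, the hole $|\tau_p|<r_p$ is also removed. By the nesting of the discs, on $D_p$ we have
$$
\begin{aligned}
|\tau_g-1|&\le4W\theta&&\text{for every proper ancestor }g\text{ of }p,\\
|\tau_g|&\le\theta&&\text{for every other }g\ne p.
\end{aligned} \tag{3.1}
$$
Indeed, the second bound holds by definition for children of $p$. For all remaining $g$, the set $D_p$ is disjoint from $U_g$.

**Step 2: the curve.** Put $t^*=t/(t-1)$ and
$$
c_p=\eta_p\cdot\overline{(z_p-\eta_p)}+\tfrac12|\eta_p|^2.
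$$
Define rational functions
$$
\gamma(t)=\sum_{p\ne o}\big(\eta_p\tau_p(t)+\bar\eta_p\tau_p(t^*)\big),
\qquad
\chi(t)=\sum_{p\ne o}c_p\tau_p(t).
$$
On the circle $|t-1|=1$ we have $t^*=\bar t$, so $\gamma$ is real there.

On every $D_p$ we have $|t|\le4$, and hence $|t^*-1|\ge1/5$. Thus $t^*\notin U_g$ and $|\tau_g(t^*)|\le\theta$ for all $g\ne o$. In particular, $\gamma$ and $\chi$ have no poles on $D_p$.

Observe that
$$
\sum|\eta_p|\le W,\qquad\sum|c_p|\le2W^2,\qquad
2\operatorname{Re}c_p=|z_p|^2-|z_p-\eta_p|^2.
$$
The last identity telescopes along a branch. Therefore (3.1) gives, on $D_p$,
$$
\begin{aligned}
\gamma&=z_p+(\tau_p-1)\eta_p+O(W^2\theta),\\
\tfrac12|\gamma|^2-\operatorname{Re}\chi
&=\tfrac12\big(|\tau_p|^2-\operatorname{Re}\tau_p\big)|\eta_p|^2+O(W^3\theta).
\end{aligned} \tag{3.2}
$$
Choose $K=CW$ so that $1+|\gamma|\le K$ on all these sets. For tame $F$, the function
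$$
h=\log|F\circ\gamma|-\operatorname{Re}\chi-\log K
$$
is subharmonic near $D_p$, or identically $-\infty$, and satisfies
$$
h\le10w_p\quad\text{on }D_p. \tag{3.3}
$$

**Step 3: the real zeros.** Set
$$
A_j=40\lambda^2(24\lambda^3)^{J-j},\qquad N_0=\lceil2A_0W+20\rceil.
$$
Choose $N_0$ distinct points on $|t-1|=1$ with $|t|\le\theta/10$. Let $X$ be their image under $\gamma$. This is a real set of the required size.

Suppose that $F$ vanishes on $X$. We claim that every vertex $p$ of generation $j$ satisfies
$$
h\le-A_jW_p\quad\text{on }\{|\tau_p|=\theta/2\}. \tag{3.4}
$$
For the root, divide $e^{-\chi}F\circ\gamma$ by the Blaschke factors of the chosen zeros in $|t|<\theta$. Each factor has modulus at most $4/7<e^{-1/2}$ on $|t|=\theta/2$. By (3.3), on this circle $h\le10-N_0/2\le-A_0W$.

**Step 4: induction.** Assume (3.4) for $p$, and write $N=A_jW_p$ and $\tau=\tau_p$. On $D_p\cap\{|\tau|\ge\theta/2\}$, consider the harmonic function
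$$
b=10w_p-\frac N\lambda\log\frac4{|\tau|}
+N\sum_{q\text{ child of }p}\frac1{L_q}\log\frac6{|\tau-s_q|}.
$$
Every term in the sum is nonnegative. Hence $b\ge10w_p$ on $|\tau|=4$ and $b\ge-N$ on $|\tau|=\theta/2$. On $|\tau-s_q|=r_q$, the term with index $q$ contributes $N$, so again $b\ge10w_p$. The maximum principle gives $h\le b$.

We have $\sum_qL_q^{-1}\le(4\lambda^2)^{-1}$ and $10w_p\le N/(4\lambda)$. It follows that
$$
h\le-\frac N{2\lambda}
\quad\text{if }|\tau-1|\le\tfrac1{10}\text{ and }|\tau-s_q|\ge\theta\text{ for all children }q. \tag{3.5}
$$

For a child $q$, the annulus $r_q\le|\tau_q|\le\theta$ lies in $D_q$, and $\log(\theta/r_q)\le L_q$. Estimate (3.5) holds on its inner circle, and (3.3) holds on its outer circle. The three-circles theorem gives, on $|\tau_q|=\theta/2$,
$$
h\le10w_q-\frac{\log2}{L_q}\frac N{2\lambda}
=10w_q-3(\log2)A_{j+1}W_q\le-A_{j+1}W_q.
$$
This proves (3.4), and therefore (3.5), at every vertex.

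Finally, evaluate (3.5) at $\tau_p=1-\theta$. There $h\le-20\lambda$, so (3.2) gives
$$
F^\sharp(\gamma)\le CW\theta,\qquad|\gamma-z_p|\le CW^2\theta.
$$
By (2.4) and Cauchy's estimate, $F^\sharp$ is $CW$-Lipschitz on the unit ball about $z_p$. Thus $F^\sharp(z_p)\le CW^3\theta\le\varepsilon$. ∎

**Remark 3.2 (One collision for a whole tree).** The points in Step 3 may be arbitrarily close to $t=0$. All the centers can therefore collide at one site without affecting the estimate. The tree is encoded in the arc along which they collide.

### 3.2. From trees to regions

**Proposition 3.3 (Resolving a region).** *Let $A>0$, $n\ge3$ and $\operatorname{area}(S)\le n$. There is $X\subset\mathbb R^d$ with*
$$
\#X\le n\exp(C\sqrt{\log n\,\log\log n})
$$
*such that every tame $F$ vanishing on $X$ satisfies $F^\sharp\le Cn^{-A}$ on $S$.*

*Proof.* Put $k=\lceil\sqrt{\log n\,\log\log n}\rceil$ and $L=\lceil\log n\rceil$. We build a tree for each maximal admissible cube $R$ meeting $S$.

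Retain $R$ and those of its dyadic subcubes that meet $S$ and have side in $\{1,2^k,2^{2k},\dots\}$. Place a vertex at the lower corner of each retained cube. Its parent is the vertex of the smallest retained cube strictly containing it. The parent of the vertex of $R$ is a real root within distance $C\ell(R)$. Finally, give each retained unit cube, with corner $a$, children at
$$
a+\{0,1/L,\dots,(L-1)/L\}^d.
$$

The edge leading to a cube $Q$ has length at most $C2^k\ell(Q)$. Since $\ell(R)^2\le n$, the cost and depth of this tree satisfy
$$
W_R\le C(4^k+L^d)\operatorname{area}(S\cap R),
\qquad J\le3+\frac{\log_2n}{k}.
$$
Apply Lemma 3.1 with $\varepsilon=n^{-A-3d}$, and let $X$ be the union of the resulting sets. Since $\sum_R\operatorname{area}(S\cap R)=\operatorname{area}(S)$,
$$
\#X\le Cn(4^k+L^d)(C\log n)^{11+3(\log_2n)/k}.
$$
This is the asserted bound.

For a retained unit cube, translate $F$ by its corner using (2.4). The translated function is bounded by $C\sqrt n(1+|z|)e^{|z|^2/2}$, and by $C\varepsilon$ on the grid. Lemma A.2 bounds it on the unit cube by
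$$
Ce^{3dL}\Big(\varepsilon+C_r\sqrt n\,\big(3/(r-1)\big)^L\Big)
\qquad(r\ge4).
$$
For $r=r(d,A)$ large enough, this is at most $Cn^{-A}$. ∎

*Proof of Theorem 2.1(a).* Let $\operatorname{area}(S)\le n$. Take $X$ from Proposition 3.3 with $A+1$ in place of $A$, and let $V=\operatorname{span}\{\varphi_y:y\in X\}\subset\mathcal M_P$. By duality,
$$
\operatorname{dist}_{H^1}(u,V)=\sup\{\langle\phi,u\rangle:\|\phi\|_{H^{-1}}\le1,\ \phi|_V=0\}.
$$
Each such $\phi$ satisfies $|T\phi|\le Cn^{-A-1}$ on $S$. Unitarity, (2.1) and density give
$$
\langle\phi,u\rangle=\pi^{-d}\int T\phi\,\overline{Tu}\,dz.
$$
The integral over $S$ is at most $Cn^{-A}\|u\|_{L^2}$ in modulus, because $\operatorname{vol}(S)\le n$. The integral over its complement is at most $C\mu_u(S^c)^{1/2}$, by (2.1) with $m=-1$. Take the infimum over $S$. ∎

## 4. Localization of arbitrary Gaussian spans

We now show that no configuration of centers does substantially better.

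Let $X\subset\mathbb C^d$ have $P\ge3$ points. Let $I_\alpha\subset\mathcal F_\alpha$ consist of the functions vanishing on $X$. Its orthogonal complement is spanned by the $P$ reproducing kernels at those points. For an orthonormal basis $(E_j)$ of this complement, put
$$
\rho_\alpha(z)=e^{-\alpha|z|^2}\sum_{j=1}^P|E_j(z)|^2.
$$
Then $0\le\rho_\alpha\le1$, $\rho_\alpha=1$ on $X$, and $\int\rho_\alpha=(\pi/\alpha)^dP$. By (2.4), translating $X$ translates $\rho_\alpha$.

If $X$ is real, Cauchy–Schwarz gives
$$
|Tv|^2\le\rho_1\|v\|_{L^2}^2
\qquad\text{for }v\in\operatorname{span}\{\varphi_y:y\in X\}. \tag{4.1}
$$
This bound does not involve the weights of $v$.

### 4.1. A local area estimate

Fix $\alpha=1/(2d)$. Call a dyadic unit cube *heavy* if it meets $\{\rho_\alpha\ge1/2\}$. The submean inequality and (2.4) give
$$
\rho_\alpha(z)\le C\int_{|w-z|\le1}\rho_\alpha(w)\,dw.
$$
There are therefore at most $CP$ heavy cubes.

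We use the following case of Hörmander's theorem [10, Theorem 2.2.1′]. Suppose that $\Phi-\frac12|z|^2$ is plurisubharmonic on $\mathbb C^d$, and that $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\Phi}<\infty$. Then $\bar\partial V=\omega$ has a solution satisfying
$$
\int|V|^2e^{-\Phi}\le C\int|\omega|^2e^{-\Phi}, \tag{4.2}
$$
with $C$ independent of $\Phi$.

**Lemma 4.1 (Thin regions carry little energy).** *There are $c,C>0$, depending only on $d$, with the following property. Suppose that the closed polydisc of radius $r\ge1$ about $z_0$ has distance at least one from $X$ and meets at most $cr^2/(\log P)^2$ heavy cubes. Then*
$$
\rho_1(z_0)\le Ce^{-cr^2}.
$$

*Proof.* Translate so that $z_0=0$. Write $\Delta_r$ for the open polydisc.

**Step 1: a function with poles on $X$.** Put
$$
h(z)=\alpha|z|^2+\log(1-\rho_\alpha(z)).
$$
This is the logarithm of the reproducing kernel of $I_\alpha$ on the diagonal. It is therefore plurisubharmonic, and continuous with values in $[-\infty,\infty)$. Moreover,
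$$
h\le\alpha|z|^2,
\qquad
h(z)\le\log|z-a|^2+O(1)\quad\text{near each }a\in X.
$$

We also have the crude bound
$$
h(z)\ge-P\log(CP)\qquad\text{if }\operatorname{dist}(z,X)\ge1. \tag{4.3}
$$
It suffices to prove this bound for $\log(1-\rho_\alpha(z))$, so we may translate $z$ to zero. The polynomial
$$
\prod_{a\in X}\big(1-\zeta\cdot\bar a/|a|^2\big)
$$
belongs to $I_\alpha$, equals one at zero, and is bounded by $(1+|\zeta|)^P$. Its squared norm is at most $(CP)^P$. Thus $1-\rho_\alpha(0)\ge(CP)^{-P}$.

**Step 2: raising $h$ near the origin.** Set $\ell=r/(C_1\log P)$, with $C_1$ large. Cover the $j$-th complex coordinate projection of each heavy cube meeting $\overline{\Delta_r}$ by an open unit disc. Let $U_j\subset\mathbb C$ be the union of these discs. If $c$ is small enough, its planar measure is at most $\ell^2/4$.

Lemma A.1 provides continuous functions $b_j$ on $\mathbb C$, superharmonic on $U_j$, such that
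$$
e^{|\zeta|/\ell}\le b_j(\zeta)\le9e^{|\zeta|/\ell}.
$$
Define
$$
g(z)=-1-e^{-r/(2\ell)}\sum_{j=1}^db_j(z_j).
$$
This function is plurisubharmonic on $\prod_jU_j$. It satisfies
$$
g\le-1,\qquad
g\ge-1-9d\ \text{ on }\Delta_{r/2},\qquad
g\le-P^{C_1/2}\ \text{ on }\partial\Delta_r.
$$
By (4.3), we can fix $C_1=C_1(d)$ so that $g<h$ near $\partial\Delta_r$.

Let $\widetilde h=\max(h,g)$ in $\Delta_r$ and $\widetilde h=h$ elsewhere. Where $\rho_\alpha<1/2$, we have $h>-\log2>g$, so $\widetilde h=h$ locally. Every other point of $\Delta_r$ lies in $\prod_jU_j$, where both functions are plurisubharmonic. Hence $\widetilde h$ is plurisubharmonic on $\mathbb C^d$. It equals $h$ near $X$, and
$$
\widetilde h\le\alpha|z|^2,
\qquad
\widetilde h\ge-C\quad\text{on }\Delta_{r/2}.
$$

**Step 3: an entire function vanishing on $X$.** Set
$$
\Phi=d\widetilde h+\tfrac12|z|^2\le|z|^2.
$$
Choose a smooth cutoff $0\le\chi\le1$ that equals one on $|z|\le r/4$, is supported in $|z|<r/2$, and satisfies $|\nabla\chi|\le C$. By (4.2), the equation $\bar\partial V=\bar\partial\chi$ has a solution with
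$$
\int|V|^2e^{-\Phi}\le Cr^{2d}e^{-r^2/32}.
$$
Near $a\in X$, the function $V$ is holomorphic and $e^{-\Phi}\ge c_a|z-a|^{-2d}$. This singularity is not integrable, so $V(a)=0$.

Thus $F=\chi-V$ is entire and vanishes on $X$. Since $\Phi\le|z|^2$, we have $\|1-F\|_1\le Ce^{-cr^2}$. The constant function $1$ is the reproducing kernel at zero, and therefore
$$
\rho_1(0)=\operatorname{dist}_{\mathcal F_1}(1,I_1)^2\le Ce^{-cr^2}.\qquad∎
$$

### 4.2. The inverse estimate

**Proposition 4.2 (Area occupied by a span).** *Let $X\subset\mathbb R^d$ have $P\ge3$ points, and let $B\ge1$. The set $S=\{\rho_1\ge P^{-B}\}$ satisfies*
$$
\operatorname{area}(S)\le C_{d,B}P(\log P)^{d+2},
\qquad
\int_{S^c}\langle\xi\rangle^2\rho_1\,dz\le C_dP^{2d+3-B/2}.
$$

*Proof.* Let $R_0=C_{d,B}\sqrt{\log P}$, with a sufficiently large constant. Suppose that $z\in S$ and $R_0\le\ell\le\operatorname{dist}(z,X)$. The conclusion of Lemma 4.1 fails at $z$ for $r=\ell/(2\sqrt d)$. Hence
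$$
\text{the ball of radius }\ell\text{ about }z\text{ meets more than }\frac{c\ell^2}{(\log P)^2}\text{ heavy cubes.} \tag{4.4}
$$

Fix a dyadic side $\ell\ge R_0$. Each admissible cube of that side meeting $S$ contains a point to which (4.4) applies. A heavy cube is counted for at most $C$ such cubes. Since there are at most $CP$ heavy cubes, side $\ell$ contributes at most $CP(\log P)^2$ to the area. This bound also shows that only $O(\log P)$ sides can contribute.

Next, every point of $S$ is within distance $R_0$ of a heavy cube. This follows from (4.4), unless the point is already that close to $X$, where $\rho_\alpha=1$. Thus a side $\ell<R_0$ contributes at most
$$
CP(R_0/\ell)^{2d}\ell^2\le CP(\log P)^d.
$$
Summing over the sides proves the first estimate.

If $\operatorname{dist}(z,X)\ge C'P$ with $C'$ large, Lemma 4.1 applies with $r=\operatorname{dist}(z,X)/(2\sqrt d)$, even if the polydisc meets every heavy cube. At such points,
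$$
\rho_1(z)\le Ce^{-c\operatorname{dist}(z,X)^2}.
$$
Using $\rho_1\le1$ elsewhere and $|\xi|\le\operatorname{dist}(z,X)$, we obtain
$$
\int\langle\xi\rangle^2\rho_1^{1/2}dz\le CP^{2d+3}.
$$
The second estimate follows because $\rho_1\le P^{-B/2}\rho_1^{1/2}$ on $S^c$. ∎

*Proof of Theorem 2.1(b).* Assume $u\ne0$. Choose $v\in\mathcal M_P$ with
$$
\|u-v\|_{H^1}\le\delta_P(u)+P^{-A}\|u\|_{H^1}.
$$
Then $\|v\|_{H^1}\le3\|u\|_{H^1}$. Let $X$ be a set of $P$ real points containing the halved centers of $v$. Take $S$ from Proposition 4.2 with $B=4A+4d+6$. By (2.1) and (4.1),
$$
\mu_u(S^c)^{1/2}\le C\|u-v\|_{H^1}+\mu_v(S^c)^{1/2}
\le C\delta_P(u)+CP^{-A}\|u\|_{H^1}.\qquad∎
$$

**Remark 4.3 (Intermediate scales matter).** Let $d=3$ and let $m\ge2$ be a power of two. The set
$$
i\big(m\mathbb Z^3\cap[m^2,2m^2)^3\big)
$$
has $m^3$ points and squared height $O(m^4)$. It can be joined to $\mathbb R^3$ by curves of total length $O(m^4)$. Its area, however, is at least $m^5$.

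By Proposition 4.2, a complex span of Gaussian translates containing each of the corresponding normalized wave packets up to $L^2$ error $1/2$ needs $m^{5-o(1)}$ centers. The number of packets, their largest frequency and the connecting length all fail to detect this cost.

## 5. Convergence exponents for elliptic loads

Put $d_*=\max\{d,2\}$. We begin with two counting facts.

First, if $Y\subset\mathbb R^d$ is a unit cube and $a_1\ge\dots\ge a_d\ge1$, then
$$
\operatorname{area}\Big(Y+i\prod_j[-a_j,a_j]\Big)
\le C\log(2a_1)\max\{a_1^2,\ a_1\cdots a_d\}. \tag{5.1}
$$
Only sides $\ell\le a_1$ occur, and each contributes at most $C\ell^2\prod_j\max(1,a_j/\ell)$. This is at most $Ca_1\cdots a_d$ if at least two of the $a_j$ exceed $\ell$. Otherwise it is at most $Ca_1^2$.

Second, we have a *volume test*. Suppose that $|\widehat u|\le Cm$ for a positive weight satisfying $m(\xi+\omega)\le Cm(\xi)\langle\omega\rangle^C$. Suppose also that, on $[\Lambda,2\Lambda]^d$ for all large $\Lambda$, the weight is comparable to a number $m_\Lambda=\Lambda^{-p+o(1)}$, and the mean of $|\widehat u|^2$ is at least $cm_\Lambda^2$. Then
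$$
\beta(u)\le\frac{p-1-d/2}{d}. \tag{5.2}
$$
Indeed, by (A.1), the region $\{\xi\in[\Lambda,2\Lambda]^d\}$ has energy at least $c\Lambda^{d+2}m_\Lambda^2$ and energy density at most $C\Lambda^2m_\Lambda^2$. By (2.3), a set of area $c'\Lambda^d$ misses at least half of that energy. Theorem 2.1 gives (5.2).

### 5.1. Loads with one moment

**Theorem 5.1 (Optimal exponent on $L^2_1$).** *For every $\varepsilon>0$, $f\in L^2_1(\mathbb R^d)$ and $P\ge1$,*
$$
\delta_P(u)\le C_{d,\varepsilon}P^{-1/d_*+\varepsilon}\|f\|_{L^2_1}.
$$
*There is a load $f\in L^2_1$ for which $\beta(u)=1/d_*$.*

*Proof.* Estimate (A.2), with $N=1$ and $m=2$, gives
$$
\int\langle y\rangle^2\langle\xi\rangle^2d\mu_u\le C\|f\|_{L^2_1}^2.
$$
Thus the complement of $S_\Lambda=\{\langle y\rangle\langle\xi\rangle\le\Lambda\}$ has energy at most $C\Lambda^{-2}\|f\|_{L^2_1}^2$. By (5.1), for $\Lambda\ge2$,
$$
\operatorname{area}(S_\Lambda)
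\le C\log\Lambda\sum_{\substack{k\in\mathbb Z^d\\|k|\le C\Lambda}}
\Big(\frac\Lambda{\langle k\rangle}\Big)^{d_*}
\le C\Lambda^{d_*}(\log\Lambda)^2.
$$
Theorem 2.1(a) proves the upper bound.

For sharpness, take
$$
\widehat f(\xi)=\frac{\langle\xi\rangle^{-d/2}}{\log(2+|\xi|^2)}.
$$
This function belongs to $H^1$, so $f\in L^2_1$. The volume test with $p=2+d/2$ gives $\beta(u)\le1/d$. Also $s(u)=1$, so the first assertion of the next theorem gives $\beta(u)\le1/2$. ∎

The region $S_\Lambda$ does not depend on $f$. The centers achieving the upper bound can therefore be chosen in advance.

### 5.2. Individual localized loads

Call $f$ *localized* if $x^\nu f\in H^{-1}$ for every multi-index $\nu$. Every compactly supported load in $H^{-1}$ is localized.

**Theorem 5.2 (Regularity and geometry).** *Every $u\in H^1$ satisfies $\beta(u)\le s(u)/2$. If $f$ is localized, then*
$$
\frac{s(u)}{d_*}\le\beta(u)\le\frac{s(u)}2.
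$$
*In particular, $\beta(u)=s(u)/2$ for localized loads in dimensions one and two. In every dimension,*
$$
\beta(u)=
\begin{cases}
\dfrac3{2d_*},&f=\mathbf 1_{\{|x|\le1\}},\\[6pt]
\min\Big\{\dfrac34,\ \dfrac12+\dfrac1d\Big\},&f=\mathbf 1_{[-1,1]^d},
\end{cases}
$$
*although $s(u)=3/2$ for both loads.*

*Proof.* By (2.3),
$$
\mu_u(|\xi|>C\sqrt n)^{1/2}\le\sigma_n(u).
$$
Theorem 2.1 and (2.2) give $s(u)\ge2\beta(u)$.

If $f$ is localized, (A.2) shows that $\mu_u$ has finite moments of every order in $y$. Restriction to $|y|\le n^\varepsilon$ therefore loses energy smaller than any negative power of $n$. By (5.1), the set
$$
\{|y|\le n^\varepsilon,\ |\xi|\le n^{1/d_*}\}
$$
has area at most $Cn^{1+d\varepsilon}\log n$. For $0\le s<s(u)$, its complement has energy $O(n^{-2s/d_*})$. Letting $\varepsilon\downarrow0$ proves $\beta(u)\ge s(u)/d_*$.

Both indicator functions belong to $H^t$ exactly when $t<1/2$, so $s(u)=3/2$. For the ball, the standard Bessel asymptotics verify the volume test with $m(\xi)=\langle\xi\rangle^{-2-(d+1)/2}$. This gives $\beta(u)\le3/(2d)$, which completes that case.

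For the cube,
$$
\widehat u(\xi)=\langle\xi\rangle^{-2}\prod_j\frac{2\sin\xi_j}{\xi_j}.
$$
The volume test applies with $m(\xi)=\langle\xi\rangle^{-2}\prod_j\langle\xi_j\rangle^{-1}$ and $p=d+2$. Thus $\beta(u)\le1/2+1/d$, in addition to $\beta(u)\le3/4$.

For the reverse inequality, divide frequency space into the blocks $a_j\le\langle\xi_j\rangle<2a_j$, with dyadic $a_j\ge1$. Write $a=\max_ja_j$ and $v=\prod_ja_j$. By (A.1), a block has energy at most $Ca^{-2}v^{-1}$.

Keep the blocks with $a^2\le n$ and $v\le n$, and restrict to $|y|\le n^\varepsilon$. By (5.1), their total area is at most $n^{1+d\varepsilon+o(1)}$. The blocks with $a^2>n$ have total energy $O(n^{-3/2})$. Since $a\ge v^{1/d}$, those with $v>n$ have total energy at most $n^{-1-2/d+o(1)}$. Theorem 2.1 completes the proof. ∎

## 6. Random centers

The construction of Section 3 puts many centers on one algebraic curve. We now show that centers without such precise relations cover a much smaller frequency range.

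**Theorem 6.1 (Frequency limit for random centers).** *Fix $B\ge1$. Let $P\ge3$, and let $x_1,\dots,x_P$ be independent, with densities bounded by $P^B$ and*
$$
\mathbb E|x_j-\mathbb Ex_j|^2\le P^B.
$$
*Put $V_P=\operatorname{span}\{G(\cdot-x_j)\}$ and $\Lambda_P=C_{d,B}P^{1/(2d)}\sqrt{\log P}$. With probability at least $1-P^{-2}$, every real $u\in H^1$ satisfies*
$$
\mu_u(|\xi|>\Lambda_P)^{1/2}
\le C\operatorname{dist}_{H^1}(u,V_P)+Ce^{-P^{1/d}}\|u\|_{H^1}. \tag{6.1}
$$
*For any sequence of such spaces with the same $B$, almost surely,*
$$
\operatorname{dist}_{H^1}(u,V_P)=O(P^{-b})\quad\Longrightarrow\quad b\le\frac{s(u)}{2d}.
$$

*Proof.* We use the Brudnyi–Ganzburg inequality [15]. If $q$ is a real polynomial of degree at most $D$, $K\subset\mathbb R^d$ is a cube and $\sup_K|q|=1$, then
$$
|\{y\in K:|q(y)|\le t\}|\le4d\,t^{1/D}|K|. \tag{6.2}
$$

**Step 1: interpolation polynomials.** Put $y_j=x_j/2$, $X=\{y_1,\dots,y_P\}$, $n=\lceil P^{1/d}\rceil$ and $D=dn$. Let $K_j$ be the cube of half-side $P^{B+2}$ centered at $\mathbb Ey_j$.

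Condition on all points except $y_j$. Since $n^d\ge P$, some nonzero real polynomial $q_j$ of coordinate degrees less than $n$ vanishes at those points. Choose it by a fixed elimination rule, and normalize it by $\sup_{K_j}|q_j|=1$. Chebyshev's inequality, independence and (6.2) give
$$
\mathbb P\big(y_j\notin K_j\ \text{or}\ |q_j(y_j)|\le P^{-C_1D}\big)\le P^{-3}
$$
for $C_1=C_1(d,B)$ large enough. With probability at least $1-P^{-2}$, none of these events occurs. We work in this case.

A univariate polynomial of degree at most $n$, bounded by one on $[-1,1]$, is bounded by $(1+2|\zeta|)^n$ on $\mathbb C$. Applying this in each variable shows that $L_j=q_j/q_j(y_j)$ satisfies
$$
L_j(y_i)=\mathbf 1_{\{i=j\}},
\qquad
|L_j(z)|\le P^{C_2D}(1+|z-y_j|)^D.
$$

**Step 2: decay of the density.** Fix $z$ with $\Delta=\operatorname{dist}(z,X)\ge1$, and put $a_j=y_j-z$. For an integer $k\ge2D$, the polynomial
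$$
F(\zeta)=1-\sum_jL_j(z+\zeta)\Big(\frac{\zeta\cdot\bar a_j}{|a_j|^2}\Big)^k
$$
vanishes at every $a_j$. Hence $\rho_1(z)^{1/2}\le\|1-F\|_1$.

The $j$-th summand is bounded by
$$
(2P^{C_2})^D|a_j|^{D-k}(1+|\zeta|)^{D+k}.
$$
The Gaussian $L^2$ norm of the last factor is at most $(C_3\sqrt k)^{D+k}$. Consequently,
$$
\rho_1(z)^{1/2}\le P\,(2P^{C_2}C_3^2k)^D\Big(\frac{C_3\sqrt k}{\Delta}\Big)^{k-D}.
$$
Take $k=\lceil C_4D\log P\rceil$, with $C_4$ large, and put $R=e^2C_3\sqrt k$. We obtain
$$
\rho_1(z)^{1/2}\le P\Big(\frac R{e\Delta}\Big)^{k-D}.
$$
Choose the constant in $\Lambda_P$ so that $\Lambda_P\ge R$. Since $\Delta\ge|\xi|$, integration around the $P$ points gives
$$
\int_{|\xi|>\Lambda_P}\langle\xi\rangle^2\rho_1\,dz
\le CP^3R^{2d+2}e^{-2(k-D)}\le Ce^{-2P^{1/d}}.
$$

Apply (4.1) to the $H^1$ projection of $u$ onto $V_P$, and use (2.1). This proves (6.1). By Borel–Cantelli, (6.1) holds almost surely for all large $P$. The last assertion then follows from (2.2). ∎

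**Corollary 6.2 (Separation for every localized load).** *Let $d\ge2$, and let $f$ be localized with $0<s(u)<\infty$. Any sequence of random trial spaces as in Theorem 6.1 almost surely has convergence exponent at most $\beta(u)/2$.*

*Proof.* Its exponent is at most $s(u)/(2d)$, whereas $\beta(u)\ge s(u)/d$ by Theorem 5.2. ∎

**Remark 6.3 (Sensitivity of optimal centers).** The means of the centers are arbitrary. Thus the corollary applies when nearly optimal centers are perturbed by independent Gaussian noise of size $P^{-K}$, for any fixed $K>0$. At least half of the exponent is lost, even after all weights are optimized again.

## 7. Scope, limitations, and open directions

- **Optimization and conditioning.** We estimate global minima. We give no bound on the weights of the construction and do not show that a descent method finds it. Remark 6.3 shows that it is sensitive to very small perturbations.

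- **Finer rates.** Theorem 2.1 determines algebraic exponents. Its subpolynomial loss in width leaves logarithmic corrections undetermined. Its remainder also prevents it from distinguishing between faster-than-algebraic rates. All constants may depend on $d$.

- **Other ansatzes.** The proofs use one fixed variance and a norm on all of $\mathbb R^d$. We make no claim about trainable variances or bounded domains.

## 8. Conclusion

For fixed-variance Gaussians in the whole space, the approximation power of unrestricted parameters has a geometric description. Up to subpolynomial factors, $P$ colliding centers can resolve any phase-space region of area $P$, and every span of $P$ centers is concentrated on a region of that area. This determines the convergence exponent for each load and shows that the logarithmic loss in [1] is not intrinsic. For localized loads of finite regularity in dimensions two and higher, the random designs of Section 6 attain at most half of that exponent.

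## Appendix A. Technical complements

### A.1. Windowed Fourier estimates

For a real Schwartz function $\psi\ne0$, define
$$
T_\psi v(y+i\xi)=\int v(x)\psi(x-2y)e^{i\xi\cdot x}dx.
$$
Then $|Tv|=|T_{\varphi_0}v|$. For real $v$, Fourier inversion and Plancherel's identity in $y$ give
$$
|T_\psi v(y+i\xi)|\le C\big(|\widehat v|*|\widehat\psi|\big)(\xi),
\qquad
\int|T_\psi v(y+i\xi)|^2dy=c_d\big(|\widehat v|^2*|\widehat\psi|^2\big)(\xi). \tag{A.1}
$$
Since $\langle\cdot\rangle^{2m}*|\widehat\psi|^2\asymp\langle\cdot\rangle^{2m}$, this proves (2.1) for every such window.

Expanding $(2y)^\nu=(x-(x-2y))^\nu$ expresses $y^\nu T_{\varphi_0}u$ as a finite sum of windowed transforms of functions $x^{\nu'}u$, with $\nu'\le\nu$. Also, every derivative of the multiplier $\langle\xi\rangle^{-2}$ is $O(\langle\xi\rangle^{-2})$. Hence, for $u=(I-\Delta)^{-1}f$ and integers $N\ge0$,
$$
\int\langle y\rangle^{2N}\langle\xi\rangle^{2m}|Tu|^2dz
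\le C\sum_{|\nu|\le N}\|x^\nu u\|_{H^m}^2
\le C\sum_{|\nu|\le N}\|x^\nu f\|_{H^{m-2}}^2. \tag{A.2}
$$

### A.2. A barrier on a planar set of small measure

**Lemma A.1.** *Let $\ell>0$, and let $U\subset\mathbb C$ be open with planar measure at most $\ell^2/4$. There is a continuous function $b$ on $\mathbb C$, superharmonic on $U$, such that*
$$
e^{|\zeta|/\ell}\le b(\zeta)\le9e^{|\zeta|/\ell}.
$$

*Proof.* Let $E(\zeta)=\exp\sqrt{1+|\zeta|^2/\ell^2}$. Then
$$
|\nabla\log E|\le\ell^{-1},\qquad\Delta E\le3\ell^{-2}E.
$$
Define the nonnegative kernel
$$
k(\zeta)=\frac1{2\pi}\Big(\log\frac\ell{|\zeta|}-\frac12+\frac{|\zeta|^2}{2\ell^2}\Big)\mathbf 1_{\{|\zeta|<\ell\}}.
$$
Direct computation gives
$$
\int k=\frac{\ell^2}8,
\qquad
\Delta k=-\delta_0+\frac1{\pi\ell^2}\mathbf 1_{\{|\zeta|<\ell\}}.
$$
Set $b=E+4\ell^{-2}k*(E\mathbf 1_U)$, which is continuous. On the disc of radius $\ell$ about $\zeta$, the function $E$ is at most $eE(\zeta)$. Thus $E\le b\le(1+e/2)E$, which gives the stated bounds. On $U$, in the sense of distributions,
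$$
\Delta b\le\ell^{-2}E\Big(3-4+\frac{4e|U|}{\pi\ell^2}\Big)\le0.\qquad∎
$$

### A.3. From a real grid to a complex cube

**Lemma A.2.** *Suppose that $F$ is entire, that $|F(z)|\le M(1+|z|)e^{|z|^2/2}$, and that $|F|\le\varepsilon$ on $\{0,1/L,\dots,(L-1)/L\}^d$. For $r\ge4$ and $\max_j|z_j|\le2$,*
$$
|F(z)|\le e^{3dL}\Big(\varepsilon+C_{d,r}M\big(3/(r-1)\big)^L\Big).
$$

*Proof.* Let $\mathcal I_j$ be Lagrange interpolation at the given nodes in the $j$-th variable. For $|z_j|\le2$, the sum of the moduli of its basis polynomials is at most
$$
\sum_{k=0}^{L-1}\frac{(3L)^{L-1}}{k!(L-1-k)!}
=\frac{(6L)^{L-1}}{(L-1)!}\le e^{3L}.
$$
Hermite's remainder formula on the circle of radius $r$ bounds $(I-\mathcal I_j)F$ on the polydisc by $C_{d,r}M(3/(r-1))^L$. The result follows from
$$
I=\mathcal I_1\cdots\mathcal I_d+\sum_{j=1}^d\mathcal I_1\cdots\mathcal I_{j-1}(I-\mathcal I_j).\qquad∎
$$
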